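\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{restated}{Theorem}
\newtheorem*{definition}{Definition}
\newcommand{\VC}{\operatorname{VC}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Ent}{\operatorname{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Price of Boosting Symmetric Base Classes:\\
Comparing the $\gamma$-VC Dimension Across Margins}
\author{Claude}
\date{Autonomous unpublished manuscript}

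\begin{document}
\maketitle

\begin{abstract}
The optimal sample complexity of weak-to-strong learning with edge $\gamma$ is determined by the $\gamma$-VC dimension of the base class. The best guarantee for boosting, due to da Cunha, Larsen and Zou, involves the same dimension at a margin that is smaller by a constant factor. We determine how far apart the two can be for base classes closed under negation. Rescaling $\gamma$ by a constant changes the dimension by a factor of at most $\log(1/\gamma)\cdot(\log\log(1/\gamma))^{O(1)}$, and a factor $\Omega(\log(1/\gamma))$ does occur. Consequently, bagged AdaBoost is within this factor of the optimal sample complexity for every symmetric base class. We also show that every boosting algorithm loses $\Omega(\log(1/\gamma))$ on some symmetric class.
\end{abstract}

\section{Introduction}

A boosting algorithm builds an accurate classifier out of calls to a \emph{weak learner}, a procedure that only has to beat random guessing. Schapire~\cite{Sch} showed that this is always possible, and AdaBoost~\cite{FS} made it practical. The booster needs no description of the \emph{base class} $\cH$ from which the weak learner takes its hypotheses. We ask how many additional samples this ignorance costs.

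In the worst case over classes of a given VC dimension, it costs nothing: Larsen and Ritzert~\cite{LR} gave a booster with optimal sample complexity in that sense. For an individual base class, the relevant parameter is the following one, introduced by Alon, Gonen, Hazan and Moran~\cite{AGHM}.

\begin{definition}[$\gamma$-VC dimension]
Let $\cH\subseteq\{\pm1\}^\cX$ and $\gamma\in(0,1]$. A labeled sample is \emph{$\gamma$-realizable} if under every distribution on its examples, some $h\in\cH$ has $\E[yh(x)]\ge\gamma$. A distribution is $\gamma$-realizable if its samples are. A finite set is \emph{$\gamma$-interpolated} if all its labelings are $\gamma$-realizable, and $\VC_\gamma(\cH)$ is the supremum of the sizes of such sets.
\end{definition}

As in~\cite{AGHM}, we study \emph{symmetric} classes, meaning that $-h\in\cH$ whenever $h\in\cH$. Decision stumps, decision trees and halfspaces are all symmetric.

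A learner that knows $\cH$ needs $\Theta((\VC_\gamma(\cH)+\log(1/\delta))/\eps)$ samples to learn every $\gamma$-realizable distribution to error $\eps$ with confidence $1-\delta$. This follows from the theory of partial concept classes~\cite{AHHM,ACSZ}; see~\cite{CLZ}. Da Cunha, Larsen and Zou~\cite[Theorem 1]{CLZ} proved that the booster \textsc{BaggedAdaBoost}~\cite{Lar} achieves the same guarantee with
\begin{equation}\label{eq:clz}
O\left(\frac{\VC_{c_0\gamma}(\cH)+\log(1/\delta)}{\eps}\right)
\end{equation}
samples, where $c_0\in(0,1)$ is a universal constant.

The two bounds match only to the extent that $\VC_{c_0\gamma}$ is comparable to $\VC_\gamma$. The general estimate $\VC_\gamma=O(\VC/\gamma^2)$ of~\cite{CLZ} bounds their ratio by $O(\gamma^{-2})$, which could erase all the benefit of using the finer parameter. There is also no obvious reason for a better bound. For symmetric $\cH$, the $\gamma$-VC dimension is the fat-shattering dimension of $\conv(\cH)$, and for a general convex class this dimension can jump from zero to infinity at a single scale. Recent work identifies the exact scale at which it governs uniform convergence~\cite{AMMSW,AHMW}. Our question is how its values at two scales are related.

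\paragraph{Comparing Two Margins.}
Our main result bounds the ratio for every symmetric class, with no dependence on its VC dimension or on the domain.

\begin{theorem}\label{thm:upper}
Let $\cH$ be symmetric, let $0<\alpha\le\beta\le1$, and put $\rho=(\beta/\alpha)^3\log(e/\alpha)$. Then
\[
\VC_\alpha(\cH)=O\big(\rho\log^9(e\rho)\big)\cdot\VC_\beta(\cH).
\]
\end{theorem}

One might hope for a constant factor when $\beta/\alpha$ is constant. This is false, however close to one that ratio is.

\begin{theorem}\label{thm:lower}
For every sufficiently small $\gamma>0$, there is a finite symmetric class $\cH$ such that for all $t\in(0,1]$,
\[
\VC_\gamma(\cH)=\Omega\big(t\log(1/\gamma)\big)\cdot\VC_{(1+t)\gamma}(\cH).
\]
\end{theorem}

\paragraph{The Price of Boosting.}
By a \emph{boosting algorithm} we mean a possibly randomized algorithm that may call the weak learner on any distribution over its training sample, may evaluate the returned hypotheses anywhere, and may output any classifier. It has no other access to $\cH$.

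\begin{theorem}\label{thm:boost-upper}
For every symmetric $\cH$ and every $\gamma$-weak learner with base class $\cH$, {\upshape\textsc{BaggedAdaBoost}} learns every $\gamma$-realizable distribution to error $\eps$ with confidence $1-\delta$ from
\[
O\left(\frac{\VC_\gamma(\cH)\log(e/\gamma)\,(\log\log(e^e/\gamma))^9+\log(1/\delta)}{\eps}\right)
\]
samples.
\end{theorem}

\begin{theorem}\label{thm:boost-lower}
Let $\gamma$ be sufficiently small and let $\eps\le1/8$. For every boosting algorithm, there are a symmetric $\cH$, a $\gamma$-weak learner with base class $\cH$, and a $\gamma$-realizable distribution on which the algorithm needs $\Omega(\VC_\gamma(\cH)\log(1/\gamma)/\eps)$ samples to reach error $\eps$ with confidence $0.99$.
\end{theorem}

In summary, the price of boosting a symmetric base class is $(\log(1/\gamma))^{1+o(1)}$, and an existing efficient algorithm attains it. We do not know whether the $\log\log$ factors are needed, and we do not claim that the exponent $3$ in Theorem~\ref{thm:upper} is optimal.

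\subsection{Overview of Techniques}

Suppose that $N$ points are $\alpha$-interpolated, that $\beta=O(\alpha)$, and that $\VC_\beta\approx k$. For a random labeling $\sigma$, approximate $\alpha\sigma$ by an average of about $\alpha^{-2}$ sampled hypotheses. Place them at the leaves of a binary tree of depth $J\approx\log(1/\alpha)$ and walk down the tree using fair coins. About $k$ bits per level describe the average below the current node to accuracy $O(\beta)$. By Sauer's lemma, about $k$ bits describe the leaf exactly. All correlation with $\sigma$ must therefore be collected in the $J$ steps that reveal these descriptions. Bounding each step separately gives $N\lesssim J^2k$. A similar accumulation along a binary tree appears in the work of Enflo, Lindenstrauss and Pisier~\cite{ELP} on the three-space problem.

To reach $N\lesssim Jk$, we show that a larger $N$ would let us amplify the margin. If $N\gg Jk$, the descriptions bias a typical label $\sigma_i$ only slightly. We magnify these biases on slightly more than $k$ coordinates and draw new labels $\tau$ from them. The main difficulty is that conditioning on $\tau$ must keep the coins fair, since otherwise we lose control of the conditional mean of the leaf. We enforce fairness one label at a time, and show that the necessary corrections are small. For this we split distributions into pieces that little information cannot move much, in the spirit of Austin~\cite{Aus} and Eldan~\cite{Eld}. We combine this with a variant of Davis's martingale decomposition~\cite{Dav} and the dyadic decomposition of Rademacher and Menshov. Pisier's approximation of the Rademacher projection~\cite{Pis} then yields a contradiction with $\VC_\beta\approx k$.

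The lower bound rests on the logarithmic failure of the triangle inequality in weak $L_1$~\cite{SW}, and was suggested by the critical tree operators of Lifshits~\cite{Lif}. It needs functions with $J$ different amplitudes. We simulate these by $\pm1$-valued functions, modulo a subspace of small dimension, using unions of concurrent lines in a finite plane.

Section~\ref{sec:background} collects the background. Section~\ref{sec:margins} proves Theorems~\ref{thm:upper} and~\ref{thm:lower}, and Section~\ref{sec:learning} derives the results on learning.

\section{Covering and Information Background}\label{sec:background}

We write $C$ for universal constants that may change from line to line. All random variables take finitely many values. Entropy $\Ent$ and mutual information $I$ use natural logarithms.

Let $\cH$ be nonempty and symmetric, and let $P$ be a set of $N$ points. Put $B=[-1,1]^N$ and let $K\subseteq B$ be the convex hull of the restrictions of $\cH$ to $P$. A \emph{cube of radius $r$} is a translate of $rB$. By the minimax theorem, a subset of $P$ is $\gamma$-interpolated exactly when each of its labelings is attained with margin $\gamma$ by a member of $K$. If $P$ is $\alpha$-interpolated, then $\max_{f\in K}\ip fx\ge\alpha\|x\|_1$ for all $x$, so $K\supseteq\alpha B$.

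A set $F\subseteq\R^N$ \emph{$c$-shatters} a set $S$ of coordinates if there are levels $l_i$ such that for each $S'\subseteq S$, some $f\in F$ has $f_i\ge l_i+c$ on $S'$ and $f_i\le l_i$ on $S\setminus S'$. We use the following special case of a theorem of Rudelson and Vershynin.

\begin{lemma}[{\cite[Theorem 4.4]{RV}}]\label{lem:rv}
There is a universal $c>0$ such that the following holds for $1\le d\le N$. If $F\subseteq B$ does not $c$-shatter any set of more than $d$ coordinates, then every subset of $F$ with pairwise $\ell_\infty$ distances at least $1/8$ has size at most $\exp(Cd\log^2(eN/d))$.
\end{lemma}

\begin{lemma}\label{lem:cover}
Suppose $d=\VC_\beta(\cH)\le N$. There are $\eta=C_0\beta$, with $C_0\ge1$ universal, and an integer $k$ with $d\le k\le Cd\log^2(eN/d)$, such that for all integers $a\ge0$:
\begin{enumerate}
\item[(a)] $\cH$ has at most $e^k$ restrictions to $P$.
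\item[(b)] If $s>0$ and $r\ge s\eta$, the intersection of $sK$ with a cube of radius $2^ar$ can be covered by $e^{ak}$ cubes of radius $r$.
\item[(c)] $K\subseteq\cN+2^{-a}K+2\eta B$ for some set $\cN$ of size at most $e^{ak}$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
Part (a) is Sauer's lemma, as $\VC(\cH)\le d$. A set that is $2\beta$-shattered by $K$ is $\beta$-interpolated: take half the difference of the witnesses for a labeling and for its opposite. Rescaling Lemma~\ref{lem:rv} therefore shows that for $r\ge\eta$, a cube of radius $4r$ contains at most $e^k$ points of $K$ with pairwise distances greater than $r/2$. Iterating this gives (b).

For (c) we use a Ruzsa-type covering argument. Let $M(r)$ be the largest size of a subset of $K$ with pairwise distances greater than $r$. Then $M(\eta/2)\le e^kM(4\eta)$. Take a maximal $\cN\subseteq K$ whose nonzero differences avoid $\frac12K+\eta B$, so that $K\subseteq\cN+\frac12K+\eta B$. The body $\frac14K$ contains $M(4\eta)$ points with pairwise distances greater than $\eta$. Their sums with the points of $\cN$ lie in $2K$ and also have pairwise distances greater than $\eta$. Hence $|\cN|\,M(4\eta)\le M(\eta/2)$, which gives $|\cN|\le e^k$. Now apply the inclusion $a$ times.
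\end{proof}

For a function $\Psi$ on the possible laws of a random variable $\xi$, write $\Psi(\xi\mid W)$ for its value at the conditional law of $\xi$ given $W$.

\begin{lemma}\label{lem:max}
Let $\Psi$ be continuous and $A>0$. There is a random variable $W$, jointly distributed with $\xi$, such that
\[
A\,I(\xi;W)\le\E\Psi(\xi\mid W)-\Psi(\xi),
\]
and such that for every further random variable $\tau$,
\[
\E\Psi(\xi\mid W,\tau)-\E\Psi(\xi\mid W)\le A\,I(\xi;\tau\mid W).
\]
The second inequality also holds conditionally on each value of $W$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:max}]
Choose $W$ to maximize $\E\Psi(\xi\mid W)-A\,I(\xi;W)$. This amounts to maximizing the average of the continuous function $\Psi+A\Ent$ over representations of the law of $\xi$ as a mixture. By Carath\'eodory's theorem and compactness, a finite mixture attains the maximum. Comparison with a constant $W$ gives the first inequality. Refining a single value of $W$ by $\tau$ gives the second.
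\end{proof}

Call a mean-zero random vector $\xi$ \emph{incompressible} if
\[
\E\big\|\E[\xi\mid\tau]\big\|_2^2\le4\,I(\xi;\tau)
\]
for every $\tau$ jointly distributed with it. Any conditional expectation $\xi'$ of an incompressible $\xi$ is incompressible. Indeed, drawing $\tau$ from $\xi'$ with fresh randomness gives $\E[\xi'\mid\tau]=\E[\xi\mid\tau]$ and $I(\xi;\tau)\le I(\xi';\tau)$.

\section{The $\gamma$-VC Dimension at Two Margins}\label{sec:margins}

\subsection{Upper Bound}

\begin{restated}[Theorem~\ref{thm:upper} restated]
If $\cH$ is symmetric, $0<\alpha\le\beta\le1$ and $\rho=(\beta/\alpha)^3\log(e/\alpha)$, then $\VC_\alpha(\cH)=O(\rho\log^9(e\rho))\cdot\VC_\beta(\cH)$.
\end{restated}

Let $d=\VC_\beta(\cH)$ be finite, and let $P$ be an $\alpha$-interpolated set of size $N\ge2d$. Take $K,\eta,k$ as in Lemma~\ref{lem:cover}, and set
\[
\lambda=\frac\eta\alpha,\qquad
J=\Big\lceil2\log_2\frac{20}\alpha\Big\rceil+1,\qquad
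L=\Big\lceil5\log_2\frac Nd\Big\rceil,\qquad
n=32Lk,\qquad
\kappa=\frac1{1200\lambda L}.
\]
We derive a contradiction from the assumption
\begin{equation}\label{eq:assume}
N\ge C_1\lambda^3JL^7k,
\end{equation}
where $C_1$ is a sufficiently large universal constant. Since $k\le CdL^2$, this gives $N/d\le C\rho\log^9(N/d)$, which implies the theorem. Assumption~\eqref{eq:assume} and $2^L\ge(N/d)^5$ give
\begin{equation}\label{eq:L}
2^L\ge20\lambda J^5\qquad\text{and}\qquad J2^{-L}N\le k.
\end{equation}

We first state what will be contradicted.

\begin{lemma}\label{lem:linear}
Let $F\colon\{\pm1\}^n\to3K\cap2^L\eta B$, let $\tau$ be uniform on $\{\pm1\}^n$, and let $i_1,\dots,i_n\in[N]$. If the matrix $Q_{ab}=\E[F(\tau)_{i_a}\tau_b]$ has $n/2$ singular values that are at least $s>0$, then $s\le32L\eta$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:linear}]
By Bernstein's inequality, polynomials of degree at most $L$ satisfy $|p'(0)|\le2L\max_{[-1/2,1/2]}|p|$. By Hahn--Banach, there is a signed measure $\nu$ on $[-1/2,1/2]$ of total variation at most $2L$ with $\int p\,d\nu=p'(0)$ for all such $p$. Let $T_z$ be the noise operator with correlation $z$, and put $G=\int T_zF\,d\nu(z)$.

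The map $F\mapsto G$ preserves Fourier level $1$, removes all other levels up to $L$, and multiplies each higher level by at most $2L2^{-L}$ in absolute value. Each coordinate of $G$ is thus within $2L\eta$, in $L_2$, of the linear part of $F$. Moreover, $G$ takes values in $6LK\cap2^L\cdot6L\eta B$. By Lemma~\ref{lem:cover}(b), there is a function $q$ with at most $e^{Lk}$ values such that
\[
\E\|Q\tau-q(\tau)\|_2^2\le(8L\eta)^2n.
\]
Choose a matrix $Q'$ of operator norm at most $1/s$ such that $Q'Q$ is an orthogonal projection of rank $n/2$. Let $q'(\tau)$ be the point nearest to $Q'q(\tau)$ in the Euclidean ball of radius $\sqrt n$. Then
\[
\frac n2=\E\ip{Q'Q\tau}{\tau}\le\E\ip{q'(\tau)}{\tau}+\frac{8L\eta n}s\le\sqrt{2nLk}+\frac{8L\eta n}s,
\]
using the maximal inequality for $e^{Lk}$ Rademacher sums. As $\sqrt{2nLk}=n/4$, the claim follows.
\end{proof}

\paragraph{Walking down a tree of votes.}
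We work with a filtration $\cA_1\subseteq\cB_1\subseteq\cA_2\subseteq\dots\subseteq\cA_J\subseteq\cB_J$ in which $\cA_{j+1}$ is generated by $\cB_j$ and an independent uniform sign $b_j$. A random variable $\tau$, possibly defined on an extension of the probability space, is \emph{fair} if each $b_j$ is still uniform given $(\cB_j,\tau)$.

\begin{lemma}\label{lem:tree}
There are such a filtration and $\cB_j$-measurable vectors $u_j,\Delta_j\in\R^N$, with mean zero given $\cA_j$, that have the following properties.
\begin{enumerate}
\item[(a)] $\|u_j\|_\infty\le4\eta$, $\|\Delta_j\|_\infty\le2$, and $V:=\sum_j\E\|\Delta_j\|_2^2\le\min\{N,CJLk\}$.
\item[(b)] For $a\le a'$, the sum $\Delta_a+\dots+\Delta_{a'}$ is incompressible on each atom of $\cA_a$.
\item[(c)] The quantities $r_{a,i}=\sum_{j\ge a}\E[u_{j,i}\Delta_{j,i}\mid\cA_a]$ satisfy
\[
|r_{a,i}|\le3\eta\qquad\text{and}\qquad\sum_i(0.85\alpha-\E r_{1,i})_+\le C\alpha JLk.
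\]
\item[(d)] The vector $Z=\sum_ju_j$ satisfies $\E[Z\mid\tau]\in3K$ for every fair $\tau$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:tree}]
Draw $\sigma$ uniformly from $\{\pm1\}^N$. Since $\alpha\sigma\in K$, we can then draw $2^{J-1}$ independent hypotheses with mean $\alpha\sigma$. Place them at the leaves of a complete binary tree, and let independent uniform signs $b_1,\dots,b_{J-1}$ select a path from the root. Let $f_j$ be the average of the leaves below the $j$-th node of the path. Then $f_{j+1}=f_j+b_jv_j$, where $v_j\in K$ is half the difference of the averages at the two children.

By Lemma~\ref{lem:cover}(c), we may write $v_j=q_j+c_j+e_j$ by a fixed rule, where $q_j$ takes at most $e^{Lk}$ values, $c_j\in2^{-L}K$ and $e_j\in2\eta B$. Define
\[
g_j=f_j-\sum_{a<j}b_ac_a\in2K,\qquad\text{so that}\qquad g_{j+1}=g_j+b_j(q_j+e_j).
\]
We reveal a sequence of messages, maintaining that $\cA_j$ determines a cube of radius $2\eta$ containing $g_j$. The counts below come from Lemma~\ref{lem:cover} and are conditional on what has already been revealed.
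\begin{itemize}
\item The message for $\cA_1$ is such a cube for $g_1$. It has at most $e^{Jk}$ values.
\item For $j<J$, the message for $\cB_j$ consists of $q_j$ and a cube of radius $2\eta$ for each of the two points $g_j\pm(q_j+e_j)\in2K$. Given $q_j$, each point lies in a known cube of radius $4\eta$. So there are at most $e^{(L+2)k}$ values.
\item The message for $\cB_J$ consists of the leaf $f_J$ and a cube of radius $J2^{-L}\eta\le\alpha/20$ containing $f_J-g_J\in J2^{-L}K$. Given $f_J$, this difference lies in a known cube of radius $2\eta$. Again there are at most $e^{(L+2)k}$ values.
\end{itemize}
After each message we also reveal an auxiliary variable, drawn from $\sigma$ and the revealed data with fresh randomness. It is the variable $W$ of Lemma~\ref{lem:max} for the current conditional law of $\sigma$, with $\Psi$ the squared Euclidean norm of the mean and $A=4$. This completes the definition of the filtration. Put
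\[
u_j=\E[g_j\mid\cB_j]-\E[g_j\mid\cA_j],\qquad
\Delta_j=\E[\sigma\mid\cB_j]-\E[\sigma\mid\cA_j].
\]

The uniform bounds in (a) are immediate. The signs $b_j$ do not change the conditional law of $\sigma$. By the chain rule, $I(\sigma;\cB_J)=I_1+I_2$, where $I_1\le CJLk$ comes from the messages and $I_2$ from the auxiliary variables. The first inequality of Lemma~\ref{lem:max} gives the left inequality below. Pinsker's inequality and the independence of the $\sigma_i$ give the right one:
\[
4I_2\le\E\|\E[\sigma\mid\cB_J]\|_2^2\le2(I_1+I_2).
\]
Hence $I_2\le I_1$, and the middle term is at most $CJLk$. This proves (a). By the second inequality of Lemma~\ref{lem:max}, $\sigma-\E[\sigma\mid\cA_a]$ is incompressible on each atom of $\cA_a$. The sum in (b) is a conditional expectation of this vector, which proves (b).

The martingale of conditional expectations of $g_J$ has increments $u_j$ and $b_j\E[q_j+e_j\mid\cB_j]$. Thus
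\[
\E[g_J\mid\cB_J]-\E[g_1\mid\cA_1]=Z+\sum_{j<J}b_j\,\E[q_j+e_j\mid\cB_j].
\]
The left side lies in $3K$, and the last sum has mean zero given a fair $\tau$. This proves (d).

Finally, orthogonality of martingale increments gives $r_{a,i}=\Cov(\E[g_{J,i}\mid\cB_J],\sigma_i\mid\cA_a)$. The last message ensures $\|g_J-\E[g_J\mid\cB_J]\|_\infty\le\alpha/10$. Also, $g_J$ has mean $g_a$ given $\cA_a$, $\sigma$ and the leaves. Therefore
\[
|r_{a,i}-\Cov(g_{a,i},\sigma_i\mid\cA_a)|\le\alpha/10.
\]
This covariance is at most $2\eta$ in absolute value, so $|r_{a,i}|\le3\eta$. Since $\E(g_{1,i}-\alpha\sigma_i)^2\le2^{1-J}\le(\alpha/20)^2$, we also get $\E r_{1,i}\ge0.85\alpha-\alpha\,\E\big[\E[\sigma_i\mid\cA_1]^2\big]$. Summing the deficits over $i$ proves (c).
\end{proof}

\paragraph{Removing large jumps.}
We want to magnify $\sum_j\Delta_j$, so we must first make it uniformly small. Truncating its increments could destroy incompressibility. The next lemma removes the large jumps in such a way that the removed part $y$ remains hard to predict.

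\begin{lemma}\label{lem:jump}
Let $\xi$ be incompressible with $\|\xi\|_\infty\le2$. There are vectors $s,y,o,w$, all functions of $\xi$, such that $\xi=s+y+o$, $\E s=0$, and:
\begin{enumerate}
\item[(a)] $\|s\|_\infty\le2\kappa$, $\E\|s\|_2^2\le16\,\E\|\xi\|_2^2$, and $\E\|o\|_2^2\le2^{-L}\E\|\xi\|_2^2$.
\item[(b)] $|y_i|\le w_i\le4L$ for all $i$, and $\E\|w\|_1\le(4L/\kappa)\,\E\|\xi\|_2^2$.
\item[(c)] For every $\tau$ and every vector $X$ that is a function of $\tau$,
\[
|\E\ip Xy|^2\le\frac{16L^3}\kappa\,I(\xi;\tau)\cdot\E\sum_iX_i^2\Big(w_i+\frac{2L}J\Big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:jump}]
Let $\varphi(z)=(z+1/J)\log(1+Jz)$. Then $\varphi''(z)=1/(z+1/J)$. By convexity and~\eqref{eq:L}, $0\le\varphi(z)\le Lz$ on $[0,2]$.

Set $\xi^0=\xi$. For $t=0,\dots,L-1$, let $x^t$ keep the coordinates of $\xi^t$ that exceed $\kappa/L$ in absolute value, and set the others to zero. Write $x^{t,+}$ and $x^{t,-}$ for its positive and negative parts. Draw $W_t$ from $\xi^t$ with fresh randomness according to Lemma~\ref{lem:max}, where
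\[
\Psi=\sum_{i,\pm}\varphi(\E x_i^{t,\pm})\qquad\text{and}\qquad A=8L^2/\kappa.
\]
Put $\xi^{t+1}=\E[\xi^t\mid W_t]$. Every $\xi^t$ is incompressible and bounded by $2$. Since $\|x^t\|_1\le(L/\kappa)\|\xi^t\|_2^2$,
\[
\E\|\xi^{t+1}\|_2^2\le4I(\xi^t;W_t)\le\frac{4L}A\,\E\|x^t\|_1\le\frac12\,\E\|\xi^t\|_2^2.
\]
Define $o=\xi^L$ and, with absolute values taken coordinatewise,
\begin{gather*}
s=\sum_{t<L}\big(\xi^t-x^t-\E[\xi^t-x^t\mid W_t]\big),\qquad
y=\sum_{t<L}\big(x^t-\E[x^t\mid W_t]\big),\\
w=\sum_{t<L}\big(|x^t|+\E[\,|x^t|\mid W_t]\big).
\end{gather*}
Then $s+y+o=\xi$ by telescoping. Each term of $s$ is bounded by $2\kappa/L$. The remaining claims in (a) and (b) follow from the geometric decay of $\E\|\xi^t\|_2^2$.

For (c), take $\tau$ independent of the fresh randomness given $\xi$. Put $a=\E[x_i^{t,\pm}\mid W_t,\tau]$ and $\bar a=\E[x_i^{t,\pm}\mid W_t]$, suppressing the indices. Taylor's formula and Lemma~\ref{lem:max} give, for each $t$,
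\[
\sum_{i,\pm}\E\frac{(a-\bar a)^2}{a+\bar a+1/J}\le2\sum_{i,\pm}\E[\varphi(a)-\varphi(\bar a)]\le2A\,I(\xi^t;\tau\mid W_t)\le2A\,I(\xi;\tau).
\]
We also have
\[
\E\ip Xy=\sum_{t,i,\pm}\pm\,\E[X_i(a-\bar a)],\qquad
\sum_{t,\pm}\E[X_i^2(a+\bar a+1/J)]=\E[X_i^2(w_i+2L/J)].
\]
Thus (c) follows from Cauchy--Schwarz. Finally, replace $s,y,o,w$ by their conditional expectations given $\xi$. This preserves all the claims.
\end{proof}

\paragraph{A small test vector that survives conditioning.}
We now build a uniformly small vector that correlates with $Z$. After conditioning on any $\tau$ of small entropy, it stays close to a martingale that does not move when a sign $b_j$ is revealed.

\begin{lemma}\label{lem:test}
There are a $\cB_J$-measurable vector $U$ with $\|U\|_\infty\le3\kappa$ and a number $\Gamma$ with $k\le\Gamma\le C\lambda L^6k$ such that:
\begin{enumerate}
\item[(a)] $\sum_i(0.85\alpha-\E[Z_iU_i])_+\le\alpha N/20$.
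\item[(b)] For every $\tau$ with $\Ent(\tau)\le n$, there is a vector $\phi=\sum_j\phi_j$ with $\|\phi\|_\infty\le6\kappa$ and $\E\|\phi-U\|_2^2\le\Gamma$, where $\phi_j$ is $(\cB_j,\tau)$-measurable and $\E[\phi_j\mid\cA_j,\tau]=0$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:test}]
Apply Lemma~\ref{lem:jump} to $\Delta_j$ on each atom of $\cA_j$, obtaining $s_j,y_j,o_j,w_j$. Let $T_i$ be the first $j$ such that
\[
\Big|\sum_{a\le j}s_{a,i}\Big|>\kappa\qquad\text{or}\qquad\sum_{a\le j}w_{a,i}>1,
\]
and let $T_i=\infty$ if there is none. Put $\bar s_{j,i}=s_{j,i}\one\{j\le T_i\}$ and $U=\sum_j\bar s_j$. All partial sums of $U$ are bounded by $3\kappa$. By~\eqref{eq:L} and $V\le N$,
\begin{equation}\label{eq:o}
J\sum_j\E\|o_j\|_2^2\le k.
\end{equation}

\textbf{Part (a).} Orthogonality of martingale increments gives
\[
\E[Z_iU_i]=\E r_{1,i}-\E\big[\one\{T_i<J\}\,r_{T_i+1,i}\big]-\sum_j\E\big[\one\{j\le T_i\}\,u_{j,i}(y_{j,i}+o_{j,i})\big].
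\]
By the inequalities of Kolmogorov and Markov,
\[
\sum_i\Prb[T_i<\infty]\le16V/\kappa^2+4LV/\kappa\le20V/\kappa^2.
\]
Moreover, $\sum_j\E\|y_j\|_1\le4LV/\kappa$, and $\sum_j\E\|o_j\|_1\le\sqrt{Nk}$ by~\eqref{eq:o}. By Lemma~\ref{lem:tree}(a) and (c), the sum in (a) is at most $C\eta(JLk/\kappa^2+\sqrt{Nk})$. This is at most $\alpha N/20$ by~\eqref{eq:assume}.

\textbf{Part (b).} Let $\mu_j=\E[\bar s_j\mid\cA_j,\tau]$, and let $T'_i$ be the first $j$ with $|\sum_{a\le j}\mu_{a,i}|>\kappa$, or $\infty$ if there is none. Define
\[
D_i=\sum_{j\le T'_i}\mu_{j,i},\qquad
\phi_{j,i}=(\bar s_{j,i}-\mu_{j,i})\one\{j\le T'_i\}.
\]
Then $|D_i|\le3\kappa$, so $\|\phi\|_\infty\le6\kappa$. If $T'_i<\infty$, then $|D_i|>\kappa$. It follows that $|(\phi-U)_i|\le7|D_i|$ in all cases. It remains to bound $\theta=(\E\|D\|_2^2)^{1/2}$.

Let $Y_j=\E[D\mid\cA_j,\tau]$ and $X_{j,i}=Y_{j,i}\one\{j\le\min(T_i,T'_i)\}$, with $X_0=Y_0=0$. Then $X_j$ is $(\cA_j,\tau)$-measurable, and
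\begin{equation}\label{eq:theta}
\theta^2=\sum_j\E\ip{X_j}{s_j}=\sum_j\E\ip{X_j}{\Delta_j-y_j-o_j}.
\end{equation}
Doob's inequality gives $\sum_i\E\max_jY_{j,i}^2\le4\theta^2$. We treat the three terms of~\eqref{eq:theta} in reverse order.

The term with $o_j$ is at most $\theta\sqrt k$ in absolute value, by~\eqref{eq:o}.

For $y_j$, apply Lemma~\ref{lem:jump}(c) on each atom of $\cA_j$. The chain rule gives $\sum_jI(\Delta_j;\tau\mid\cA_j)\le n$, and the definition of $T_i$ gives $\sum_{j\le T_i}(w_{j,i}+2L/J)\le7L$. By Cauchy--Schwarz, this term is at most $C\theta\sqrt{L^4n/\kappa}$ in absolute value.

For $\Delta_j$, we use a dyadic decomposition. For $p\in[J]$, let $2^{h(p)}$ be the largest power of two dividing $p$. Put $p^-=p-2^{h(p)}$ and $p^+=\min\{J,p+2^{h(p)}-1\}$. The binary expansion of $j$ gives $X_j=\sum_{p:\,p\le j\le p^+}(X_p-X_{p^-})$. By Lemma~\ref{lem:tree}(b),
\begin{align*}
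\sum_j\E\ip{X_j}{\Delta_j}
&=\sum_p\E\ip{X_p-X_{p^-}}{\Delta_p+\dots+\Delta_{p^+}}\\
&\le2\sum_p\big(\E\|X_p-X_{p^-}\|_2^2\big)^{1/2}\,I(\cB_{p^+};\tau\mid\cA_p)^{1/2}.
\end{align*}
Fix one of the at most $L$ values of $h(p)$. The intervals $[p,p^+]$ are then disjoint, so the information terms sum to at most $n$. The intervals $[p^-,p]$ are also disjoint. On each of them, a coordinate of $X$ either follows the martingale $Y$, or drops to zero, or stays at zero. It drops at most once. Hence $\sum_p\E\|X_p-X_{p^-}\|_2^2\le\theta^2+4\theta^2$. In total, the term with $\Delta_j$ is at most $CL\theta\sqrt n$.

Substituting in~\eqref{eq:theta} gives $\theta^2\le CL^4n/\kappa\le C\lambda L^6k$.
\end{proof}

With these lemmas, we can carry out the amplification.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Assume~\eqref{eq:assume}, and put $\zeta=4\eta\sqrt J$, so that $\E Z_i^2\le\zeta^2$ for all $i$. Then
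\begin{equation}\label{eq:small}
\zeta\sqrt{L\Gamma/N}\le C\alpha/\sqrt{C_1}.
\end{equation}

\textbf{Step 1: removing a few directions.} Let $\Pi$ be the orthogonal projection onto the top $k$ eigenvectors of $\E[UU^\top]$. The ball of radius $\sqrt N$ in the range of $\Pi$ contains $\Pi U$ and has a $\sqrt k$-net of size at most $(3\sqrt{N/k})^k\le e^n$. Apply Lemma~\ref{lem:test}(b) to the net point $\tau^*$ nearest to $\Pi U$. Since $\E[\phi\mid\tau^*]=0$,
\[
\E\|\Pi U\|_2^2\le\E\|\E[U\mid\tau^*]\|_2^2+k\le2\Gamma.
\]
Thus $U'=U-\Pi U$ satisfies $\E[U'U'^\top]\preceq(2\Gamma/k)\,\mathrm{Id}$. The matrix $M=\E[ZU'^\top]$ therefore has squared Frobenius norm
\begin{equation}\label{eq:frob}
\|M\|_F^2\le2\Gamma N\zeta^2/k.
\end{equation}
Also, $\sum_i|\E[Z_i(\Pi U)_i]|\le\zeta\sqrt{2\Gamma N}\le\alpha N/20$ by~\eqref{eq:small}. Together with Lemma~\ref{lem:test}(a), this shows that $S=\{i:M_{ii}\ge\alpha/2\}$ has at least $N/2$ elements.

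\textbf{Step 2: drawing new labels.} Fix $i_1,\dots,i_n\in S$. We draw signs $\tau_1,\dots,\tau_n$ in order. Let $\phi^r$ be the vector of Lemma~\ref{lem:test}(b) for $\tau_{<r}=(\tau_1,\dots,\tau_{r-1})$, and draw $\tau_r$ with
\[
\E[\tau_r\mid\cB_J,\tau_{<r}]=\frac{(\phi^r)_{i_r}}{6\kappa}\in[-1,1].
\]
As $\E[\phi^r\mid\tau_{<r}]=0$, the vector $\tau$ is uniform on $\{\pm1\}^n$. Furthermore, $\E[\phi^r\mid\cA_{j+1},\tau_{<r}]$ is $(\cB_j,\tau_{<r})$-measurable. So $\tau_r$ is independent of $b_j$ given $(\cB_j,\tau_{<r})$, and by induction $\tau$ is fair. By Lemma~\ref{lem:tree} and~\eqref{eq:L}, the function $F(\tau)=\E[Z\mid\tau]$ takes values in $3K\cap2^L\eta B$. Its matrix $Q$ from Lemma~\ref{lem:linear} satisfies
\[
6\kappa\,Q_{ar}=M_{i_ai_r}+\E\big[Z_{i_a}(\phi^r-U')_{i_r}\big].
\]

\textbf{Step 3: choosing the coordinates.} Write $6\kappa Q=E_0+E_1+E_2$. Here $E_0$ and $E_1$ are the diagonal and off-diagonal parts of $(M_{i_ai_r})_{a,r}$, and $E_2$ is the last term above. Choose $i_1,\dots,i_n$ independently and uniformly from $S$, and let $\|\cdot\|_*$ denote the nuclear norm. By~\eqref{eq:frob}, the average of $\|E_1\|_*\le\sqrt n\,\|E_1\|_F$ is at most
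\[
\sqrt n\cdot\frac{2n}N\,\|M\|_F\le Cn\zeta\sqrt{L\Gamma/N}.
\]
For random vectors $x,x'$ we have $\|\E[xx'^\top]\|_*^2\le\E\|x\|_2^2\,\E\|x'\|_2^2$. The construction of $\phi^r$ does not involve $i_r$, and $\E\|\phi^r-U'\|_2^2\le6\Gamma$. So the average of $\|E_2\|_*$ is at most $Cn\zeta\sqrt{\Gamma/N}$.

By~\eqref{eq:small}, some choice of coordinates has $\|E_1+E_2\|_*\le\alpha n/8$. Then $E_1+E_2$ has norm at most $\alpha/4$ on a subspace of dimension $n/2$, while all diagonal entries of $E_0$ are at least $\alpha/2$. Hence $Q$ has $n/2$ singular values that are at least $\alpha/(24\kappa)=50L\eta$. This contradicts Lemma~\ref{lem:linear}.
\end{proof}

\subsection{Lower Bound}

We prove a statement that will also give the lower bound for boosting.

\begin{lemma}\label{lem:family}
For every sufficiently small $\gamma$, there are a finite set $\cX$ of size $N\ge2$ and, for each $c\colon\cX\to\{\pm1\}$, a symmetric class $\cH_c$ such that:
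\begin{enumerate}
\item[(a)] For every $S\subseteq\cX$, the function $\gamma c\one_S$ is a convex combination of members of $\cH_c$. The combination depends only on $S$ and $c|_S$.
\item[(b)] $\VC_{(1+t)\gamma/2}(\cH_c)\le CN/(t\log(1/\gamma))$ for all $t\in(0,1]$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:family}]
Let $J=\lfloor\frac17\log_2(1/\gamma)\rfloor$, let $p\in[4^J,2\cdot4^J]$ be prime, and put $\nu=3J/p$. Choose a rational $\pi$ such that
\[
\gamma_0:=2J\pi\in[(1+\nu)\gamma,\,(1+2\nu)\gamma].
\]
For small $\gamma$ we have $\pi\le\gamma/J\le p^{-3}$.

\textbf{Stars.} Let $F_0$ be the real span of the indicators of the lines in $\mathbb F_p^2$ with slopes $0,1,\dots,2^J$. It contains the constants and has dimension at most $(2^J+1)p$. For $x\in\mathbb F_p^2$ and $j\in[J]$, consider the $2^j+1$ lines $\ell$ through $x$ with slopes $0,\dots,2^j$. Let $\psi_{x,j}$ be $-1$ on their union and $1$ elsewhere. The lines meet only at $x$, so
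\begin{equation}\label{eq:star}
\psi_{x,j}=2^{j+1}\one_{\{x\}}+\sum_\ell(1-2\cdot\one_\ell)-2^j.
\end{equation}
Thus $\psi_{x,j}$ is a spike of height $2^{j+1}$ plus a sum of at most $3\cdot2^j$ members of $F_0$ with values in $\{\pm1\}$.

\textbf{The class.} Take a list of $m$ slots in which, for every $(x,j)$, a fraction exactly $\pi2^{-j}$ has type $(x,j)$. The remaining slots are blank. The domain $\cX$ has one \emph{block} $\{\omega\}\times\mathbb F_p^2$ for each permutation $\omega$ of $[m]$. Let $F$ be the space of functions that belong to $F_0$ on every block.

For $v\in[m]$, call $h$ a \emph{$v$-hypothesis} if on each block $\omega$ one of the following holds: $h$ is a constant $\pm1$, or slot $\omega(v)$ has some type $(x,j)$ and $h=c(\omega,x)\psi_{x,j}$. The class $\cH_c$ consists of all $v$-hypotheses for all $v$, their negations, and all $\pm1$-valued members of $F$.

\textbf{Part (a).} For each $v$, use the star on precisely those blocks where its center $(\omega,x)$ lies in $S$. On all other blocks use the constant $1$, or on all other blocks use $-1$. By~\eqref{eq:star}, the average of these $2m$ hypotheses is $\gamma_0c\one_S+f_0$ with $f_0\in F$. On each block, $f_0$ is a combination of $\pm1$-valued members of $F_0$ with total weight at most $3J\pi p^2\le\nu$. The choices on different blocks can be made independently, so $-f_0/\nu$ lies in the convex hull of the $\pm1$-valued members of $F$. Mixing it with the average gives $\gamma_0c\one_S/(1+\nu)$. Mixing further with the constants $\pm1$ gives $\gamma c\one_S$. Only $S$ and $c|_S$ were used.

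\textbf{Part (b).} Define $w_v(\omega,x)=2^{j+1}$ if slot $\omega(v)$ has type $(x,j)$, and $w_v(\omega,x)=0$ otherwise. Fix $x$ and let $\omega$ be uniform. Then $\E w_v=\gamma_0$ and $\Prb[w_v\ge z]\le4\pi/z$, which implies $\E\min(w_v,z)^2\le8\pi z$.

Let $\mu_v\ge0$ have sum $|\mu|\le1$, and let $y>0$. The probability that some $\mu_vw_v$ exceeds $y$ is at most $4\pi/y$. The $w_v$ are sampled without replacement, so nondecreasing functions of distinct $w_v$ have nonpositive covariance. Hence $\sum_v\min(\mu_vw_v,y)$ has variance at most $8\pi y$. Chebyshev's inequality gives
\begin{equation}\label{eq:tail}
\Prb\Big[\sum_v\mu_vw_v\ge\gamma_0|\mu|+y\Big]\le\frac{12\pi}y.
\end{equation}

We may assume $tJ\ge100$, since otherwise (b) is trivial. Then $2\nu\le t/4$ for small $\gamma$. By~\eqref{eq:star}, every $f\in\conv(\cH_c)$ can be written as
\[
f=f_0+c\,(u^+-u^-),\qquad f_0\in F,\qquad0\le u^\pm\le\sum_v\mu_v^\pm w_v,\qquad|\mu^+|+|\mu^-|\le1.
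\]
Apply~\eqref{eq:tail} to $\mu^+$ and $\mu^-$ with $y=t\gamma/4$. Outside at most $E=96N/(tJ)$ points, $u^+-u^-$ lies in a fixed interval of half-length at most $\gamma_0/2+y<(1+t)\gamma/2$. Outside these points, $f$ thus differs by less than $(1+t)\gamma/2$ from a member of the space $F+\R c$. This space has dimension at most $(2^J+1)N/p+1\le E$.

Suppose that a set of size $n$ is $(1+t)\gamma/2$-interpolated. Each of its labelings then agrees with the sign of a member of $F+\R c$ outside at most $E$ points. Sauer's lemma gives $2^n\le\binom n{\le E}^2$, so $n\le CE$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Apply Lemma~\ref{lem:family} with $2\gamma$ in place of $\gamma$, and fix any $c$. Given a labeling $c'$ of $\cX$, let $S$ be the set where $c'=c$. Part (a) and symmetry give
\[
\gamma c'=\tfrac12\big(2\gamma c\one_S-2\gamma c\one_{\cX\setminus S}\big)\in\conv(\cH_c).
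\]
Thus $\VC_\gamma(\cH_c)=N$, and part (b) completes the proof.
\end{proof}

\section{Weak-to-Strong Learning}\label{sec:learning}

\subsection{Upper Bound}

\begin{proof}[Proof of Theorem~\ref{thm:boost-upper}]
Apply Theorem~\ref{thm:upper} with $\alpha=c_0\gamma$ and $\beta=\gamma$, for which $\rho=O(\log(e/\gamma))$. Substitute the resulting bound on $\VC_{c_0\gamma}(\cH)$ into~\eqref{eq:clz}.
\end{proof}

\subsection{Lower Bound}

\begin{proof}[Proof of Theorem~\ref{thm:boost-lower}]
Take the classes of Lemma~\ref{lem:family}, and define one weak learner for all of them. Given a distribution over labeled points with support $S$, it returns the hypothesis of largest correlation among those in the combination of Lemma~\ref{lem:family}(a), breaking ties by a fixed rule. If the labels agree with $c$, the answer belongs to $\cH_c$ and has correlation at least $\gamma$. In particular, every distribution labeled by $c$ is $\gamma$-realizable by $\cH_c$.

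The answer is a function of the query alone. A boosting algorithm that uses this weak learner therefore outputs a randomized function of its training sample, with no other dependence on $c$. If it succeeds for every $\cH_c$, it is a PAC learner for all labelings of $\cX$. By~\cite{EHKV}, such a learner needs $\Omega(N/\eps)$ samples for error $\eps\le1/8$ and confidence $0.99$. Finally, Lemma~\ref{lem:family}(b) with $t=1$ gives $N=\Omega(\VC_\gamma(\cH_c)\log(1/\gamma))$ for every $c$.
\end{proof}

\end{document}
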